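# Exact efficiency of the largest eigenvalue of transformed spiked Wigner matrices with bounded i.i.d. spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Lee proved that the supercritical largest eigenvalue of an entrywise transformed spiked Wigner matrix is asymptotically Gaussian. It therefore estimates the signal-to-noise ratio (SNR) at rate $N^{-1/2}$. We determine how far any estimator can improve on it. Let the spike have i.i.d. entries from a known bounded prior, and let the noise have a known positive density whose score has three bounded derivatives. For every SNR outside an explicit null set, we prove local asymptotic normality and give the Fisher information in closed form. For the Rademacher prior, local asymptotic normality extends to rougher noise, including Laplace noise. Where the theorem of Lee and Lee also applies, a likelihood-based estimator attains the resulting lower bound, and the largest eigenvalue misses it for every admissible transformation.

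## 1 Introduction

Principal component analysis (PCA) is used both to detect a signal and to measure its strength. We study the second task for a symmetric $N\times N$ matrix with entries

$$Y_{ij}=Z_{ij}+\frac{\gamma}{\sqrt N}\,y_iy_j\qquad(i\le j).\tag{1.1}$$

The $Z_{ij}$ are i.i.d. with density $p$, and the $y_i$ are i.i.d. with law $\pi$, independently of the noise. Thus $Y/\sqrt N$ is a spiked Wigner matrix with SNR $\lambda=\gamma^2$.

For non-Gaussian noise, PCA improves when $Y$ is replaced by $\widetilde M_{ij}=N^{-1/2}f(Y_{ij})$ [2, 3]. If $f$ is centered and normalized, the effective SNR becomes $\lambda_f=\lambda(\mathbb E f'(Z))^2$. Its supremum over $f$ is

$$\lambda_e=\lambda F,\qquad\text{where } F=\mathbb E\,s(Z)^2,\quad s=-p'/p.$$

Lee and Lee [1] found the fluctuations of the largest eigenvalue $\mu_1(\widetilde M)$ on both sides of the Baik–Ben Arous–Péché transition [4]. For $\lambda_f>1$, their theorem yields an estimator of $\gamma$ with asymptotic variance $\Sigma_f/N$, where

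$$\Sigma_f=\lambda\Big(\frac{2}{\lambda_f-1}+\operatorname{Var}(y_1^2)\Big).\tag{1.2}$$

This identifies the best transformation. It leaves open how much is lost by keeping only one eigenvalue.

### 1.1 Contributions

Let $m$ and $v$ be the posterior mean and variance in the scalar Gaussian channel of Definition 2.3. Put $q=\mathbb Em^2$ and

$$\boxed{\;I=\frac F2\,q^2\,\frac{1+\nu}{1-\nu},\qquad \nu=\lambda_e\,\mathbb E\big[v(v-m^2)\big].\;}\tag{1.3}$$

We prove the following for a bounded prior and a *regular* value of $\lambda_e$. Almost every value is regular.

- **Smooth noise.** If $s$ has three bounded derivatives, the Fisher information of the whole matrix about $\gamma$ is $NI+o(N)$, and the model is locally asymptotically normal. The noise needs neither symmetry nor finite moments.
- **Rough noise.** For the Rademacher prior, local asymptotic normality holds whenever the shifted likelihood ratio of the noise is differentiable in $L^2$.
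- **Efficiency.** In either case, if $q>0$, the local minimax risk is at least that of a normal error with variance $1/(NI)$. Under the supercritical hypotheses of [1], this bound is attained, and $1/I<\Sigma_f$.

The main difficulty is precision. Universality of the mutual information [3, 5] controls the log-likelihood up to $o(N)$. Here we need its increments over a window of width $N^{-1/2}$ up to $o(1)$. We express the score through posterior samples and derive a closed linear system for their correlations with the overlaps. The skewness of the noise enters this system at leading order, but cancels from the differences that determine the score. For rough noise we use an inequality between channels that loses nothing as the number of entries grows.

### 1.2 Applications

**Improved PCA.** The ratio $1/(I\Sigma_f)$ is the asymptotic efficiency of the largest eigenvalue. In the bimodal-noise experiment of [1], it is about $0.75$ for the optimal transformation (Section 5).

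**Sparse spikes.** Some sparse priors have $q>0$ on an interval where $\lambda_e<1$ [6], so that every transformation is subcritical. At regular points of this interval and for smooth noise, SNRs that differ by order $N^{-1/2}$ can still be tested against each other with nontrivial power.

### 1.3 Related Works

The closest statistical result is by Dharmawansa, Johnstone and Onatski [7]. For Gaussian spiked $F$-ratios above the transition, they proved local asymptotic normality of the *spectrum*, governed by the largest eigenvalue. We observe the entire matrix, and neither the noise nor the prior is rotationally invariant.

Likelihood ratios against pure noise, below the detection threshold, are studied in [8, 9, 10]. Linear spectral statistics of transformed matrices are studied in [11]. These works do not compare nearby SNRs above the threshold.

Our cavity argument follows Talagrand [12]. El Alaoui, Krzakala and Jordan [13] adapted it to overlap fluctuations in the spiked model with Gaussian noise, and the constants $\lambda_e\mathbb Ev^2$ and $\nu$ already appear in their work. The localization of the overlap follows El Alaoui and Krzakala [14]. The channel inequality is an instance of the "less noisy" order [15], whose $\chi^2$ characterization and tensorization are known [16, 17].

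### 1.4 Organization of the Paper

Section 2 states the results. Sections 3 and 4 give the structure of the proofs for smooth and rough noise. Section 5 contains examples, and Section 6 lists open questions. The remaining proofs are in the appendices.

**Notational Remark.** We write $P_\gamma$ for the law of $Y$ and $\Rightarrow$ for convergence in distribution. Constants $C,c>0$ do not depend on $N$. We set $\operatorname{sgn}0=1$.

## 2 Main Result

### 2.1 Definition of the Model

Both $\pi$ and $p$ are known and fixed. The unknown parameter is $\gamma>0$.

**Assumption 2.1.** The prior $\pi$ is supported in $[-K,K]$ and has second moment $1$.

**Assumption 2.2.** The density $p$ is positive, and $s=-p'/p$ is $C^3$ with $s',s'',s'''$ bounded.

Examples are the logistic and Student densities and finite Gaussian mixtures with a common variance. Integrating $p(z-t)\ge p(z)e^{ts(z)-Ct^2}$ shows that $s(Z)$ is sub-Gaussian. Also $\mathbb Es(Z)=0$ and $\mathbb Es'(Z)=F\in(0,\infty)$.

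**Definition 2.3 (Scalar channel).** For $r\ge0$ let $\xi=ry+\sqrt r\,g$, where $y\sim\pi$ and $g\sim\mathcal N(0,1)$ are independent. Let $m$ and $v$ be the mean and variance of $y$ given $\xi$. Set

$$L_r(\xi)=\int e^{\xi x-rx^2/2}\pi(dx),\qquad \psi(r)=\mathbb E\log L_r(\xi),\qquad \Phi(t)=\psi(\lambda_et)-\frac{\lambda_et^2}{4}.$$

We call $\lambda_e$ *regular* if $\Phi$ has a unique maximizer $q$ on $[0,\infty)$ and $\Phi''(q)<0$. Unless stated otherwise, we then take $r=\lambda_eq$ and write

$$\alpha=\mathbb Ev^2,\qquad\beta=\mathbb E[vm^2],\qquad\nu=\lambda_e(\alpha-\beta).$$

The standard identities $2\psi'=\mathbb Em^2$ and $2\psi''=\mathbb Ev^2$ [18] give $q=\mathbb Em^2$ and $\nu\le\lambda_e\alpha<1$.

Almost every $\lambda_e$ is regular. Indeed, the maximizers of $\psi(r)-r^2/(4\lambda_e)$ are monotone in $\lambda_e$, so uniqueness fails only countably often. If $\Phi''(q)=0$, then either $\lambda_e=1$ or $\lambda_e$ is a critical value of $r\mapsto r/(2\psi'(r))$. These values form a null set by Sard's theorem.

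The next assumption is needed only for the parts of our results that use [1].

**Assumption 2.4.** The noise has mean $0$, variance $1$ and all moments finite, and $\mathbb Ey_1=\mathbb Ey_1^3=0$. The function $f$ is $C^3$, and it and its first three derivatives are polynomially bounded. Moreover $\mathbb Ef(Z)=0$, $\mathbb Ef(Z)^2=1$, $a_f:=\mathbb Ef'(Z)>0$ and $\lambda_f=\lambda a_f^2>1$.

The eigenvalue estimator $\widehat\gamma_f$ is defined by letting $a_f\widehat\gamma_f$ be the root $x\ge1$ of $x+1/x=\max\{\mu_1(\widetilde M),2\}$.

### 2.2 Main Result

**Theorem 2.5.** Suppose that Assumptions 2.1 and 2.2 hold and that $\lambda_e=\gamma^2F$ is regular. Then the Fisher information of $Y$ at $\gamma$ is $NI+o(N)$, with $I$ as in (1.3). Moreover, there are statistics $S_N$ such that, under $P_\gamma$ and for every bounded sequence $h_N$,

$$\log\frac{dP_{\gamma+h_N/\sqrt N}}{dP_\gamma}=h_NS_N-\frac{h_N^2I}{2}+o_P(1),\qquad S_N\Rightarrow\mathcal N(0,I).\tag{2.1}$$

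**Theorem 2.6.** Let $\pi$ be uniform on $\{\pm1\}$. Suppose that $p>0$ and that, for some $s\in L^2(p)$ with $F=\mathbb Es(Z)^2>0$,

$$\Big\|\frac{p(\cdot-t)}{p}-1-ts\Big\|_{L^2(p)}=o(t)\qquad(t\to0).\tag{2.2}$$

Then (2.1) holds whenever $\gamma^2F\ne1$.

**Theorem 2.7.** Suppose that the hypotheses of Theorem 2.5 or 2.6 hold and that $q>0$. Then $I>0$. Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$.

1. **Lower bound.** Every sequence of estimators $\widehat\gamma$ satisfies
$$\lim_{H\to\infty}\liminf_{N\to\infty}\sup_{|\gamma'-\gamma|\le H/\sqrt N}\mathbb E_{\gamma'}\,\ell\big(\sqrt N(\widehat\gamma-\gamma')\big)\ \ge\ \mathbb E\,\ell\big(\mathcal N(0,1/I)\big).\tag{2.3}$$
2. **Attainment.** If Assumption 2.4 also holds, an estimator constructed without knowledge of $\gamma$ gives equality in (2.3).
3. **The largest eigenvalue.** If Assumption 2.4 also holds, then $\sqrt N(\widehat\gamma_f-\gamma)\Rightarrow\mathcal N(0,\Sigma_f)$. With $q_0=1-1/\lambda_e$, we have $q>q_0$ and
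$$\Sigma_f-\frac1I\ \ge\ \frac{2\lambda}{\lambda_e-1}\Big(1-\frac{q_0}{q}\Big)^2>0.\tag{2.4}$$

**Remark 2.8.** The estimator in part 2 evaluates the likelihood at three points. We do not claim that it runs in polynomial time.

## 3 Outline of the Proof – Smooth Noise

We work under the hypotheses of Theorem 2.5 and put $\epsilon=\gamma/\sqrt N$. The three propositions below are proved in Appendix A.

### 3.1 Replicas and Localization of the Overlap

Given $Y$, let the *replicas* $y^1,y^2,\dots$ be independent samples from the posterior. We write $\langle\cdot\rangle$ for their conditional expectation and $\mathbb E$ for the total expectation. Each pair $(Y,y^a)$ has the law of $(Y,y)$. Define

$$Z^a_{ij}=Y_{ij}-\epsilon y_i^ay_j^a,\qquad T_a=\frac1N\sum_{i<j}s(Z^a_{ij})y^a_iy^a_j,\qquad R_{ab}=\frac1N\sum_iy_i^ay_i^b.$$

Let $S_N=\langle T_1\rangle$. The score of $P_\gamma$ is the posterior mean of the score of $(y,Y)$. After division by $\sqrt N$, it equals $S_N$ plus a diagonal term of order $N^{-1/2}$ in $L^2$.

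The *two-state case* is the case in which $\pi$ is symmetric and $q>0$. There the overlap can have either sign.

**Proposition 3.1.** There is a function $\sigma(Y,y)\in\{\pm1\}$, identically $1$ outside the two-state case, such that $\sigma_a=\sigma(Y,y^a)$ satisfies

$$\mathbb P\big(|\sigma_1\sigma_2R_{12}-q|>\eta\big)\le C_\eta e^{-c_\eta N}\qquad\text{for every }\eta>0.$$

The same holds if $\gamma$ is replaced by a sequence $\gamma_N\to\gamma$.

### 3.2 Two Linear Identities

Put $\rho_{ab}=\sqrt N(|R_{ab}|-q)$ in the two-state case, and $\rho_{ab}=\sqrt N(R_{ab}-q)$ otherwise. For fixed $k$, $t\in\mathbb R^k$ and $a\le k$, set

$$G=\exp\Big(\mathrm i\sum_{c\le k}t_cT_c\Big),\qquad\varphi_N=\mathbb EG,\qquad d_a=\sum_{c\le k,\,c\ne a}\mathbb E\big[(\rho_{ac}-\rho_{a,k+1})G\big].$$

The errors below are uniform for bounded $t$. The first identity comes from removing one row of $Y$, and the second from removing one entry.

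**Proposition 3.2.** We have $\mathbb E\rho_{12}^2=O(1)$ and

$$d_a=\mathrm i\gamma Fq\,\frac{\alpha-\beta}{1-\nu}\,\varphi_N\sum_{c\ne a}t_c+o(1).$$

**Proposition 3.3.** We have

$$\mathbb E[T_aG]=\gamma Fq\,d_a+\frac{\mathrm iF}2\Big(t_a+q^2\sum_{c\ne a}t_c\Big)\varphi_N+o(1).$$

### 3.3 Proof of Theorem 2.5

Since $Fq^2/2+Fq^2\nu/(1-\nu)=I$, the two identities give

$$\partial_{t_a}\varphi_N=-\Big(\frac F2t_a+I\sum_{c\ne a}t_c\Big)\varphi_N+o(1).$$

Integration along rays shows that $(T_1,\dots,T_k)$ converges to a centered Gaussian vector with variances $F/2$ and covariances $I$. As $k$ is arbitrary, $0\le I\le F/2$. The limit can be written as $(S+\zeta_a)_{a\le k}$, with independent $S\sim\mathcal N(0,I)$ and $\zeta_a\sim\mathcal N(0,F/2-I)$.

Because $\mathbb ET_1^4=O(1)$, we obtain $\mathbb ES_N^2=\mathbb ET_1T_2\to I$. This is the assertion on Fisher information.

Let $\phi$ be bounded and continuous. Both $S_N$ and $\langle\phi(T_1)\rangle$ are within $O(k^{-1/2})$ in $L^2$ of the corresponding averages over $k$ replicas, uniformly in $N$. Hence $S_N\Rightarrow S$ and

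$$\langle\phi(T_1)\rangle-\mathbb E_\zeta\,\phi(S_N+\zeta_1)\to0\quad\text{in probability}.\tag{3.1}$$

By passing to subsequences, assume $h_N\to h$. By Taylor's formula, the likelihood ratio of the complete data, evaluated at $(y^1,Y)$, is

$$\Lambda=\exp\big(hT_1-h^2F/4+o_P(1)\big).$$

It has mean $1$, as does its weak limit, so it is uniformly integrable. The likelihood ratio of $Y$ is $\langle\Lambda\rangle$. Apply (3.1) to $\phi(x)=\min\{e^{hx-h^2F/4},B\}$ and let $B\to\infty$. This gives $\langle\Lambda\rangle=e^{hS_N-h^2I/2}+o_P(1)$, and (2.1) follows because $S_N$ is tight. ∎

## 4 Outline of the Proof – Rough Noise

For a measure $A$ on $\{\pm1\}^n$, let $A_p(z)=\sum_xA(x)\prod_jp(z_j-\epsilon x_j)$. For densities $P,Q$ and $c>0$, put

$$D_c(P,Q)=\int\frac{P^2}{P+cQ}=\mathbb E_P\frac1{1+c\,Q/P}.$$

These numbers form a Stieltjes transform, so they determine the law of the likelihood ratio.

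**Proposition 4.1.** Let $p$ and $\tilde p$ be positive densities satisfying (2.2), with Fisher informations $0<F<\tilde F$. There is $\epsilon_0>0$ such that

$$D_c(A_p,B_p)\le D_c(A_{\tilde p},B_{\tilde p})$$

for all $0<\epsilon<\epsilon_0$, all $n$ and $c$, and all probability measures $A,B$ on $\{\pm1\}^n$.

A small decrease of $\gamma$ can be imitated by flipping each sign $y_iy_j$ with a small probability. This moves the parameter into the law of the input. Proposition 4.1 then places the model between two Gaussian models, to which Theorem 2.5 applies. Appendix B gives the details.

## 5 Examples

### 5.1 The Rademacher Prior

Here $m=\tanh\xi$, and the density of $\xi$ relative to $\mathcal N(0,r)$ is $e^{-r/2}\cosh\xi$. Therefore

$$1-\mathbb Em^2=e^{-r/2}\,\mathbb E\operatorname{sech}(\sqrt r g),\qquad \mathbb Ev^2=e^{-r/2}\,\mathbb E\operatorname{sech}^3(\sqrt rg).$$

The second expression decreases strictly from $1$. Thus $r\mapsto\mathbb Em^2$ is strictly concave, with slope $1$ at the origin. It follows that every $\lambda_e\ne1$ is regular, and that $I$ is continuous in $F$ there. Under Assumptions 2.2 and 2.4 with $f=s/\sqrt F$, the efficiency is

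$$\frac1{I\Sigma_f}=\frac{q_0}{q^2}\cdot\frac{1-\nu}{1+\nu},\qquad\nu=\lambda_e(2\alpha+q-1).$$

The experiment in [1, Section 5.1] has $s(z)=5z-2\sqrt5\tanh(2\sqrt5z)$ and $\lambda_e\approx2.90$. Numerical quadrature, used only for illustration, gives $q\approx0.817$, $\alpha\approx0.114$ and $\nu\approx0.13$. The efficiency is about $0.75$.

### 5.2 The Efficiency Can Be Close to One or to Zero

We keep Assumptions 2.2 and 2.4, with $f=s/\sqrt F$.

Fix $\lambda_e>1$. For the standard normal prior, $v=1/(1+r)$ and $\mathbb Em^2=r/(1+r)$. Hence $\Phi$ has the unique nondegenerate maximizer $q_0$, and $\nu=1-2q_0$. Formula (1.3) then equals $1/\Sigma_f$.

Now condition the normal law on a growing symmetric interval and rescale it to variance $1$. The quantities $\mathbb Em^2$, $\mathbb Ev^2$ and $\mathbb E[vm^2]$ are expectations of polynomials in four posterior samples. They converge uniformly in $r$, because the priors converge in total variation with bounded moments. So $\lambda_e$ is eventually regular, and the efficiency tends to $1$.

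In the other direction, let $\pi$ be uniform on $\{0,\pm\sqrt{3/2}\}$, and let $\lambda_e\to\infty$ through regular values. Then $q\to1$, since $q>q_0$. Rounding $\xi/r$ to the nearest atom shows that $\mathbb Ev\le Ce^{-cr}$, so $\nu\to0$. Thus $1/I\to2/F$, whereas $\Sigma_f\ge\lambda/2$. The efficiency tends to $0$.

## 6 Conclusion and Future Works

For bounded i.i.d. priors, smooth noise and regular SNR, the limiting information about the signal strength depends on the noise only through $F$. In the supercritical setting of [1], the optimal transformation reaches the effective SNR $\lambda F$, but its largest eigenvalue is strictly inefficient.

We have not treated unbounded priors or non-regular values of the SNR. It would also be interesting to attain $1/I$ in polynomial time, and to extend Theorem 2.6 to other priors.

## Appendix A. Proofs for Smooth Noise

### A.1 Proof of Proposition 3.1

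**Step 1: reduction to a quadratic Hamiltonian.** Write $R(x,y)=x\cdot y/N$ and $J_{ij}=s(Z_{ij})/\sqrt F$. Outside an event of probability $Ce^{-cN}$, the matrices $J$ and $(s'(Z_{ij})-F)$ have norm $O(\sqrt N)$, and $\sum_i|J_{ii}|=O(N)$.

Expand $\log p$ to second order. The cubic remainders sum to $O(\sqrt N)$. Outside the exceptional event, the posterior is therefore proportional to $e^{\mathcal H(x)+o(N)}\pi^{\otimes N}(dx)$, uniformly in $x\in[-K,K]^N$, where

$$\mathcal H(x)=\sqrt{\frac{\lambda_e}N}\sum_{i<j}J_{ij}x_ix_j+\frac{N\lambda_e}2R(x,y)^2-\frac{N\lambda_e}4R(x,x)^2.$$

Replacing $\gamma$ by $\gamma_N\to\gamma$ affects only the $o(N)$ term.

Let $\mathcal H_t$ be obtained by replacing $R(x,y)^2$ with $2tR(x,y)-t^2$. On the set $|R(x,y)-t|\le\eta'$ we have $\mathcal H\le\mathcal H_t+N\lambda_e\eta'^2/2$.

Consider $\log\int e^{\mathcal H}d\pi^{\otimes N}$ and its analogue for $\mathcal H_t$. Both are $O(N^{-1/2})$-Lipschitz in each $J_{ij}$ and $O(1)$-Lipschitz in each $y_i$. By Azuma's inequality for sub-Gaussian increments, deviations of order $N$ from their means are exponentially unlikely. Their third derivatives in $J_{ij}$ are $O(N^{-3/2})$. By Lindeberg's replacement, as in [19], making $J$ Gaussian changes their means by $O(\sqrt N)$.

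**Step 2: free energies.** Let $J$ be Gaussian. The theorem of Lelarge and Miolane [6] states that

$$\frac1N\mathbb E\log\int e^{\mathcal H}d\pi^{\otimes N}\to\max_{t\ge0}\Phi(t)=\Phi(q).$$

For $\mathcal H_t$ we use Guerra's interpolation, as in [14]. Put $r=\lambda_e|t|$. Multiply the $J$-term by $\sqrt\tau$ and the $R(x,x)^2$-term by $\tau$, and add

$$\sum_i\Big(\sqrt{(1-\tau)r}\,g_ix_i-\frac{(1-\tau)r}2x_i^2\Big),$$

with independent standard normal $g_i$. By Gaussian integration by parts, the $\tau$-derivative of the normalized free energy is

$$\frac{\lambda_e}4\Big(t^2-\mathbb E\big\langle(R_{12}-|t|)^2\big\rangle_\tau\Big)+O(N^{-1}),$$

where $\langle\cdot\rangle_\tau$ is the interpolating Gibbs measure. Hence

$$\frac1N\mathbb E\log\int e^{\mathcal H_t}d\pi^{\otimes N}\le\widetilde\Phi(t)+O(N^{-1}),\qquad\widetilde\Phi(t)=\mathbb E\log L_r\big(\operatorname{sgn}(t)\,\xi\big)-\frac{\lambda_et^2}4.$$

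For $t\ge0$ we have $\widetilde\Phi=\Phi$. For $t<0$, the difference $\Phi(|t|)-\widetilde\Phi(t)$ is the relative entropy between the laws of $\xi$ and $-\xi$. It vanishes exactly when $\pi$ is symmetric. Thus the continuous function $\widetilde\Phi$ is maximized only at $\pm q$ in the two-state case, and only at $q$ otherwise.

Cover the part of $[-K^2,K^2]$ at distance at least $\eta$ from the maximizers by finitely many intervals of small radius $\eta'$. Step 1 shows that $R(y^1,y)$ lies in this part with exponentially small probability. Since $R(y^1,y)$ has the law of $R_{12}$, only the two-state case remains.

**Step 3: fixing the sign.** Put $x^a=y^a/\sqrt N$ and $\Gamma=\langle x^1(x^1)^T\rangle$. Let $w$ be a unit top eigenvector of $\Gamma$, and define $\sigma(Y,y)=\operatorname{sgn}(w\cdot y)$.

Fix a small $\eta$. By Markov's inequality, we may restrict to $Y$ for which $\big||R_{12}|-q\big|>\eta$ has exponentially small posterior probability. Then $\operatorname{Tr}\Gamma^2=q^2+O(\eta)$, and

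$$\big\|\langle(x^1)^{\otimes4}\rangle-\Gamma\otimes\Gamma\big\|_{\mathrm{HS}}^2=\langle R_{12}^4\rangle-2\langle R_{12}^2R_{13}^2\rangle+\langle R_{12}^2\rangle^2=O(\eta).$$

The first tensor is symmetric, so

$$2(\operatorname{Tr}\Gamma^2)^2-2\operatorname{Tr}\Gamma^4=\sum_{i,j,k,l}(\Gamma_{ij}\Gamma_{kl}-\Gamma_{ik}\Gamma_{jl})^2=O(\eta).$$

Together with $\operatorname{Tr}\Gamma^4\le\|\Gamma\|^2\operatorname{Tr}\Gamma^2$, this gives $\|\Gamma-qww^T\|=O(\sqrt\eta)$.

Outside a set of exponentially small posterior mass, $(x^1)^T\Gamma x^1=q^2+O(\eta)$, and hence $(w\cdot x^1)^2=q+O(\sqrt\eta)$. Consequently

$$Q:=\sigma_1\sigma_2R_{12}-|w\cdot x^1|\,|w\cdot x^2|$$

is at most $\eta_1=C\sqrt\eta$, except with posterior probability $e^{-cN}$.

Now $Q$ is the inner product of the conditionally i.i.d. vectors $\sigma_a(x^a-(w\cdot x^a)w)$, so all its moments are nonnegative. For odd $j$,

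$$0\le\langle Q^j\rangle\le\eta_1^j+K^{2j}e^{-cN}-(2\eta_1)^j\langle\mathbf 1\{Q<-2\eta_1\}\rangle.$$

Taking $j$ to be a small multiple of $N$ shows that $Q<-2\eta_1$ is exponentially unlikely as well. Hence $\sigma_1\sigma_2R_{12}=q+O(\sqrt\eta)$ outside an exponentially unlikely event. ∎

### A.2 Adding One Observation

For an array indexed by unordered pairs, define

$$\mathcal L_n(A_{cd})=\sum_{c<d\le n}A_{cd}-(n-1)\sum_{c\le n}A_{c,n+1}+\binom n2A_{n+1,n+2}.$$

Consider any data $\mathcal Y$ about $y$, and one further observation $U=Z+\epsilon u$. Here $u=u(\mathcal Y,y)$ is bounded by a constant, and $Z$ is independent noise satisfying Assumption 2.2. Let $\mathbb E^-$ and $\mathbb E^+$ refer to replicas drawn given $\mathcal Y$ and given $(\mathcal Y,U)$, respectively. Put $u_a=u(\mathcal Y,y^a)$ and $Z^a=U-\epsilon u_a$.

**Lemma A.1.** Let $X$ be an integrable function of $(\mathcal Y,y^1,\dots,y^n)$, and let $a,b\le n$. Then

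$$\mathbb E^+X=\mathbb E^-\Big[X\big(1+\epsilon^2F\mathcal L_n(u_cu_d)+\epsilon^3P_3\big)\Big]+O(\epsilon^4)\,\mathbb E^-|X|,\tag{A.1}$$

$$\mathbb E^+[s(Z^a)X]=\mathbb E^+\Big[X\Big(\epsilon F\sum_{c\le n,\,c\ne a}(u_c-u_{n+1})+\epsilon^2P_2\Big)\Big]+O(\epsilon^3)\,\mathbb E^+|X|,\tag{A.2}$$

$$\mathbb E^+[s(Z^a)s(Z^b)X]=F\,\mathbb E^+X+O(\epsilon)\,\mathbb E^+|X|.\tag{A.3}$$

Each $P_j$ is a homogeneous polynomial of degree $j$ in $u_1,\dots,u_{n+3}$, depending only on $p$, $n$ and, for $P_2$, on $a$. The polynomial $P_3$ is symmetric in $u_1,\dots,u_n$.

*Proof.* In this proof, $\langle\cdot\rangle$ is the posterior given $\mathcal Y$. By Bayes' formula, $\mathbb E^+$ is obtained from $\mathbb E^-$ by integrating over the value $z$ of $U$ against the kernel

$$\langle p(z-\epsilon u)\rangle^{1-n}\prod_{c\le n}p(z-\epsilon u_c).$$

By Assumption 2.2, the kernel and its first four $\epsilon$-derivatives are bounded by the integrable function $Cp(z)e^{C|s(z)|}$. The same holds for three derivatives after inserting one or two factors $s(z-\epsilon u_a)$. We may therefore expand under the integral. The coefficient of $\epsilon^j$ is homogeneous of degree $j$ in $u$, and each bracket in it can be written with a new replica.

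Put $\phi_c=p(z-\epsilon u_c)/p(z)-1=\epsilon s(z)u_c+O(\epsilon^2)$. Terms linear in $\phi$ integrate to zero. The quadratic terms are $\mathcal L_n(\phi_c\phi_d)$. This proves (A.1).

For (A.2), the integrand is

$$-p'(z-\epsilon u_a)\Big(1+\epsilon s(z)\sum_{c\ne a}(u_c-\langle u\rangle)+O(\epsilon^2)\Big),$$

and $\int p'=0$. For (A.3), the constant term is $\int s^2p=F$. These give (A.2) and (A.3) with $\mathbb E^-$ on the right. By (A.1), $\mathbb E^-X'=\mathbb E^+X'+O(\epsilon^2)\mathbb E^+|X'|$ for every such function $X'$, so we may replace $\mathbb E^-$ by $\mathbb E^+$. ∎

### A.3 Removing One Row

Let $Y^-$ and $y^-$ be obtained by deleting the index $N$. They form a model of size $N-1$ with parameter $\gamma\sqrt{1-1/N}$. From now on, $\sigma=\sigma(Y^-,y^-)$ is the function of Proposition 3.1 for this smaller model.

The variable $e=\sigma y_N$ has law $\pi$ and is independent of $(Y^-,y^-)$. Put $e_a=\sigma_ay_N^a$ and

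$$\delta_{ab}=\frac1N\sum_{j<N}(\sigma_a\sigma_by_j^ay_j^b-q),\qquad\Delta=N^{-1/2}+\max_{a\ne b}|\delta_{ab}|.$$

The maximum runs over the boundedly many replicas in the calculation at hand.

For $\tau\in[0,1]$, define an experiment as follows. We observe $Y^-$ and independent Bernoulli$(\tau)$ marks $\iota_j$, $j<N$. If $\iota_j=1$ we observe $Y_{jN}$. Otherwise we observe $g_j+\epsilon\sqrt{Fq}\,e$, with independent standard normal $g_j$. Let $\mathbb E_\tau$ refer to replicas in this experiment.

At $\tau=1$, only $Y_{NN}$ is missing. At $\tau=0$, the $e_a$ are independent of the smaller model and its replicas. They are posterior samples in the scalar channel with parameter $(1-1/N)\lambda_eq$. By (A.1), their moments are within $O(N^{-1})$ of those at $r=\lambda_eq$.

Let $X$ be a function of $(Y^-,y^1,\dots,y^n)$. Then

$$\frac d{d\tau}\mathbb E_\tau X=\sum_{j<N}\big(\mathbb E_\tau[X\mid\iota_j=1]-\mathbb E_\tau[X\mid\iota_j=0]\big).$$

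Expand both terms by (A.1) around the experiment without the $j$th observation. Use (A.1) again to return to $\mathbb E_\tau$. The result is

$$\frac d{d\tau}\mathbb E_\tau X=\mathbb E_\tau\Big[X\Big(\lambda_e\mathcal L_n(e_ce_d\delta_{cd})+\frac{\mathcal P}{\sqrt N}\Big)\Big]+O(N^{-1})\,\mathbb E_\tau|X|.\tag{A.4}$$

Here $\mathcal P$ is bounded and symmetric in the first $n$ replicas. It is a fixed linear combination of the terms

$$e_ce_de_l\qquad\text{and}\qquad e_ce_de_l\,\sigma_c\sigma_d\sigma_l\,\frac1N\sum_{j<N}y_j^cy_j^dy_j^l.$$

Apply Gronwall's inequality to (A.4) with $|X|$, and restore $Y_{NN}$ by (A.1). This shows that $\mathbb E_\tau|X|$ and $\mathbb E|X|$ are comparable, uniformly in $\tau$. In particular, Proposition 3.1 gives

$$\mathbb P(\Delta>\eta)\le C_\eta e^{-c_\eta N}.\tag{A.5}$$

Integrating (A.4) once, and then applying it to its own right side, gives

$$\mathbb EX=\mathbb E_0X+O\big(\mathbb E[|X|\Delta]\big),\tag{A.6}$$

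$$\mathbb EX=\mathbb E_0\Big[X\Big(1+\lambda_e\mathcal L_n(e_ce_d\delta_{cd})+\frac{\mathcal P}{\sqrt N}\Big)\Big]+O\big(\mathbb E[|X|\Delta^2]\big).\tag{A.7}$$

**Lemma A.2.** For any indices $a,b,c$, not necessarily distinct, $R_{abc}=N^{-1}\sum_iy_i^ay_i^by_i^c$ converges in $L^2$ to a constant. The constant is zero in the two-state case.

*Proof.* Let $\bar c$ be the expectation of $e_ae_be_c$ in the scalar channel. It vanishes when $\pi$ is symmetric. Let $R^-_{abc}$ omit the term $i=N$. By symmetry of the sites and (A.6),

$$\mathbb E(R_{abc}-\bar c)^2=\mathbb E_0\big[(y_N^ay_N^by_N^c-\bar c)(R^-_{abc}-\bar c)\big]+o(1).$$

Given the smaller model and its replicas, the first factor has mean $\sigma_a\sigma_b\sigma_c\bar c-\bar c+O(N^{-1})=O(N^{-1})$. ∎

### A.4 Proof of Proposition 3.2

**Step 1: the cavity equation.** Let $X$ be either $G$ or $\rho_{12}$, with $k=2$ in the second case. Put $n=k+2$ and $x_{ab}=\mathbb E[\rho_{ab}X]$ for $a\ne b$. Below, $a,b\le n$.

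In the two-state case, (A.5) shows that $\operatorname{sgn}R_{ab}=\sigma_a\sigma_b$ outside an exponentially unlikely event. In all cases, outside such an event,

$$\rho_{ab}=\sqrt N\delta_{ab}+O(N^{-1/2}).$$

Symmetry of the sites gives

$$x_{ab}=\sqrt N\,\mathbb E[(e_ae_b-q)X]+o(1).\tag{A.8}$$

In the scalar channel, $\mathbb E[e_ae_b]=q$ and

$$\kappa_{ab,cd}:=\mathbb E[(e_ae_b-q)e_ce_d]=\alpha\mathbf 1_{\{a,b\}=\{c,d\}}+\beta\,|\{a,b\}\cap\{c,d\}|+\kappa_0,\tag{A.9}$$

where $\kappa_0=\mathbb Em^4-q^2$.

Let $X^-$ depend only on the smaller model and its first $k$ replicas. Apply (A.7) to $(e_ae_b-q)X^-$, use independence under $\mathbb E_0$, and return to $\mathbb E$ by (A.6). We obtain

$$\begin{aligned}\sqrt N\,\mathbb E[(e_ae_b-q)X^-]={}&\lambda_e\,\mathbb E\big[X^-\mathcal L_n(\kappa_{ab,cd}\sqrt N\delta_{cd})\big]\\&+\mathbb E_0[(e_ae_b-q)\mathcal PX^-]+O\big(\sqrt N\,\mathbb E[|X^-|\Delta^2]\big).\end{aligned}\tag{A.10}$$

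**Step 2: the linear system.** Define $z_{ab}$ by $x_{ab}=\lambda_e\mathcal L_n(\kappa_{ab,cd}x_{cd})+z_{ab}$. By (A.9), this reads

$$(1-\lambda_e\alpha)x_{ab}=\lambda_e\beta(d_a+d_b)+\lambda_e\kappa_0\mathcal L_n(x)+z_{ab},\tag{A.11}$$

where $d_a=\sum_{c\le n,\,c\ne a}(x_{ac}-x_{a,n+1})$. Replicas with indices above $k$ are interchangeable, and we denote any of them by $\circ$. In particular, for $X=G$ and $a\le k$, this $d_a$ is the one in Section 3.2.

For $a,b\le k$, introduce the differences

$$x'_a=x_{a\circ}-x_{\circ\circ},\qquad x''_{ab}=x_{ab}-x_{a\circ}-x_{b\circ}+x_{\circ\circ},$$

and likewise $z'$ and $z''$. With sums over $c\le k$, we have

$$d_a=\sum_{c\ne a}(x''_{ac}+x'_c),\qquad d_\circ=\sum_cx'_c.$$

Taking differences in (A.11) gives

$$(1-\lambda_e\alpha)x''_{ab}=z''_{ab},\qquad(1-\nu)x'_a=\lambda_e\beta\sum_{c\ne a}x''_{ac}+z'_a.\tag{A.12}$$

Since $\mathcal L_n(x)=\sum_{c<d\le k}x''_{cd}$, equation (A.11) then determines $x_{\circ\circ}$. By regularity, $1-\nu\ge1-\lambda_e\alpha>0$. Hence $\max|x_{ab}|\le C\max|z_{ab}|$.

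**Step 3: the second moment.** Take $X=\rho_{12}$ and $X^-=\sqrt N\delta_{12}$. Equations (A.8) and (A.10) give

$$|z_{ab}|\le C\big(1+\mathbb E|\rho_{12}|+N\mathbb E\Delta^3\big).$$

By (A.5), $N\mathbb E\Delta^3\le C\eta(1+\mathbb E\rho_{12}^2)+o(1)$ for every $\eta>0$, with $C$ independent of $\eta$. Choosing $\eta$ small, Step 2 yields $\mathbb E\rho_{12}^2=O(1)$. Thus $\mathbb E\Delta^2=O(N^{-1})$.

**Step 4: the characteristic function.** Take $X=G$. Define $G^-$ by removing from each $T_c$ the part

$$U_c=\frac1N\sum_{j<N}s(Z^c_{jN})y_j^cy_N^c.$$

Since $\mathbb EU_c^2=O(N^{-1})$, we have $G=G^-(1+\mathrm i\sum_ct_cU_c)$ up to $O(N^{-1})$ in $L^1$. Insert this in (A.8).

For the term $G^-$, use (A.10). Its first term is $\lambda_e\mathcal L_n(\kappa_{ab,cd}x_{cd})+o(1)$, and its error is $o(1)$. By Lemma A.2 and independence under $\mathbb E_0$, its second term is $c_*\varphi_N+o(1)$. The constant $c_*$ does not depend on $(a,b)$, because $\mathcal P$ is symmetric.

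For the remaining terms, apply (A.2) to each $Y_{jN}$, and then use (A.6):

$$\begin{aligned}\sqrt N\,\mathbb E[(e_ae_b-q)G^-U_c]&=\gamma Fq\sum_{d\le n,\,d\ne c}\mathbb E\big[(e_ae_b-q)\,e_c(e_d-e_{n+1})\,G^-\big]+o(1)\\&=\gamma Fq\,\varphi_N\sum_{d\le n,\,d\ne c}(\kappa_{ab,cd}-\kappa_{ab,c(n+1)})+o(1).\end{aligned}$$

By (A.9), the last sum is $\alpha+\beta$ if $c\in\{a,b\}$, and $2\beta$ otherwise. With $t_\circ=0$, it follows that

$$z_{ab}=\Big(c_*+\mathrm i\gamma Fq\Big[(\alpha-\beta)(t_a+t_b)+2\beta\sum_ct_c\Big]\Big)\varphi_N+o(1).$$

So $z''=o(1)$ and $z'_a=\mathrm i\gamma Fq(\alpha-\beta)t_a\varphi_N+o(1)$. Equation (A.12) and the formula for $d_a$ finish the proof. ∎

### A.5 Proof of Proposition 3.3

Fix $i<j$ and put $u_c=y_i^cy_j^c$. Let $G^{ij}$ be obtained from $G$ by deleting the $(i,j)$ term of every $T_c$. Then

$$G=G^{ij}\Big(1+\frac{\mathrm i}N\sum_ct_cs(Z^c_{ij})u_c\Big)+O\Big(N^{-2}\sum_cs(Z_{ij}^c)^2\Big).$$

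Apply (A.2) and (A.3) to the observation $Y_{ij}$, with $n=k$, and then replace $G^{ij}$ by $G$. This gives

$$\mathbb E[s(Z^a_{ij})u_aG]=\mathbb E\Big[Gu_a\Big(\epsilon F\sum_{c\ne a}(u_c-u_{k+1})+\epsilon^2P_2+\frac{\mathrm iF}N\sum_ct_cu_c\Big)\Big]+O(N^{-3/2}).$$

Sum over $i<j$ and divide by $N$. The errors total $O(N^{-1/2})$. We treat the three terms in turn.

The first is

$$\frac{\gamma F}2\sum_{c\ne a}\mathbb E\big[G\sqrt N(R_{ac}^2-R_{a,k+1}^2)\big]+o(1)=\gamma Fq\,d_a+o(1),$$

because $\sqrt N(R_{ac}^2-q^2)=2q\rho_{ac}+N^{-1/2}\rho_{ac}^2$.

The second is the expectation of $G$ times a fixed linear combination of the $R_{acd}^2$, up to $o(1)$. By Lemma A.2 it equals $c'\varphi_N+o(1)$, with $c'$ independent of $t$.

The third is $\frac{\mathrm iF}2\sum_ct_c\mathbb E[GR_{ac}^2]+o(1)$. Here $R_{aa}\to1$, and $R_{ac}^2\to q^2$ for $c\ne a$.

At $t=0$, both $\mathbb ET_a$ and $d_a$ vanish. Hence $c'=0$. ∎

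## Appendix B. Proofs for Rough Noise

### B.1 Proof of Proposition 4.1

We prove that $\int A_p^2/B_p\le\int A_{\tilde p}^2/B_{\tilde p}$ for all nonzero finite positive measures $A,B$. Replacing $B$ by $A+cB$ then gives the proposition.

First let $n=1$. By homogeneity, assume that $B$ is a probability measure. Write $A=|A|B+a(\delta_1-\delta_{-1})$ and $p_\pm=p(\cdot\mp\epsilon)$. Then

$$\int\frac{A_p^2}{B_p}=|A|^2+a^2\mathcal J_p(B),\qquad\mathcal J_p(B)=\int\frac{(p_+-p_-)^2}{B_p}.$$

We claim that $\mathcal J_p(B)=4\epsilon^2F(1+o(1))$ as $\epsilon\to0$, uniformly in $B$. For a point mass $B$ this is (2.2), and convexity in $B$ gives the upper bound in general. For the lower bound, let $\phi$ be bounded and nonzero. By Cauchy–Schwarz and (2.2),

$$\mathcal J_p(B)\ge\frac{\big(\int\phi\,(p_+-p_-)\big)^2}{\int\phi^2B_p}=4\epsilon^2\Big(\frac{(\mathbb E[s\phi])^2}{\mathbb E\phi^2}+o(1)\Big).$$

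Letting $\phi$ approximate $s$ proves the claim. Thus $\mathcal J_p\le\mathcal J_{\tilde p}$ for small $\epsilon$.

For general $n$, change $p$ to $\tilde p$ one coordinate at a time. Fix the outputs in all other coordinates, weight $A$ and $B$ by their densities, and sum over the other inputs. This produces two positive measures on the remaining sign. Apply the case $n=1$ to them and integrate over the fixed outputs. ∎

### B.2 Proof of Theorem 2.6

All local parameters below may be replaced by convergent sequences. Write $P^h=P_{\gamma+h/\sqrt N}$.

**Step 1: moving the parameter into the input.** Fix $H$, and put $\epsilon=\gamma/\sqrt N+H/N$. For $|h|\le H$, let $A^h$ be the law of $(y_iy_j)_{i\le j}$ after independent sign flips with probability $(H-h)/(2\gamma\sqrt N)$.

Condition on $y$, and compare the density of one entry under $P^h$ and under $A^h_p$. By (2.2), the ratio of either density to $p(\cdot-\epsilon y_iy_j)$ is

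$$1-\frac{H-h}N\,y_iy_j\,s(\cdot-\epsilon y_iy_j)+o(N^{-1})$$

in the corresponding $L^2$ space. The second density is at least $\frac12p(\cdot-\epsilon y_iy_j)$. So their squared Hellinger distance is $o(N^{-2})$. Summing over the entries and averaging over $y$ gives $\|P^h-A^h_p\|_{\mathrm{TV}}\to0$. The same holds for Gaussian noise of any fixed variance.

**Step 2: pairs of hypotheses.** Apply Proposition 4.1 to $p$ and the Gaussian densities with Fisher informations $F\pm\eta$. The functional $D_c$ is Lipschitz in total variation. By Step 1 and Theorem 2.5, the two Gaussian bounds on $D_c(P^h,P^{h'})$ converge to their values in normal shift experiments. As $\eta\to0$, the informations of these experiments tend to $I$, by Section 5.1.

The likelihood ratios are tight, and their Stieltjes transforms now converge. Hence, under $P^h$,

$$\log\frac{dP^{h'}}{dP^h}\Rightarrow\mathcal N\Big(-\frac I2(h-h')^2,\ I(h-h')^2\Big).\tag{B.1}$$

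In particular, these laws are mutually contiguous.

**Step 3: triples.** Let $h_1=(1-\tau)h_0+\tau h_2$ with $0<\tau<1$, and put $c_0=I\tau(1-\tau)(h_2-h_0)^2/2$. Under $P^{h_1}$, let $\Xi$ be any subsequential limit of

$$(1-\tau)\log\frac{dP^{h_0}}{dP^{h_1}}+\tau\log\frac{dP^{h_2}}{dP^{h_1}}.$$

By (B.1), $\mathbb E\Xi=-c_0$. By Fatou's lemma, (B.1) and uniform integrability of $\tau$th powers of likelihood ratios,

$$\mathbb Ee^\Xi\le\lim_N\int(P^{h_0})^{1-\tau}(P^{h_2})^\tau=e^{-c_0}.$$

Equality holds in Jensen's inequality, so $\Xi=-c_0$.

By contiguity, $\log(dP^h/dP^0)+Ih^2/2$ is therefore affine on every triple of points, up to $o_P(1)$ under $P^0$. It vanishes at $h=0$. Thus (2.1) holds with $S_N=\log(dP^1/dP^0)+I/2$. ∎

## Appendix C. Proof of Theorem 2.7

### C.1 A Scalar Inequality

Let $r=\lambda_eq>0$, and write the density of $\xi$ as $e^{-\mathcal U}$. Then $m'=v$ and $\mathcal U'=\xi/r-m$. Put $\omega=\mathcal U'm-m'$.

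Integration by parts gives $\mathbb E[\omega\phi(\xi)]=\mathbb E[m\phi'(\xi)]$ when $\phi$ and $\phi'$ grow at most polynomially. In particular, $\mathbb E\omega=0$ and $\mathbb E[\omega\xi^2]=2r$. Taking $\phi=\omega$ and integrating by parts once more gives

$$\mathbb E\omega^2=\mathbb E[\mathcal U''m^2]+\mathbb E(m')^2=\frac qr-\beta+\alpha=\frac{1+\nu}{\lambda_e}.$$

Since $\operatorname{Var}(\xi^2)=r^4\operatorname{Var}(y^2)+4r^3+2r^2$, Cauchy–Schwarz yields

$$\frac{1+\nu}{\lambda_e}\ge\frac4{r^2\operatorname{Var}(y^2)+4r+2}.$$

Thus $I>0$, and

$$\frac1{\lambda I}=\frac{2\lambda_e}{r^2}\Big(\frac2{1+\nu}-1\Big)\le\operatorname{Var}(y^2)+\frac4r-\frac{2(\lambda_e-1)}{r^2}.\tag{C.1}$$

Now suppose that Assumption 2.4 holds. Differentiating $\mathbb Ef(Z+t)$ at $t=0$ gives $a_f=\mathbb E[sf]\le\sqrt F$. Hence $1<\lambda_f\le\lambda_e$. The right side of (C.1) equals

$$\operatorname{Var}(y^2)+\frac2{\lambda_e-1}\Big[1-\Big(1-\frac{q_0}q\Big)^2\Big].$$

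Finally, the best estimator of $y$ that is linear in $\xi$ has second moment $r/(1+r)$. It is unbounded, whereas $m$ is bounded. So $q>r/(1+r)$, which is equivalent to $q>q_0$. This proves (2.4).

### C.2 The Eigenvalue Estimator

We use the following statement [1, Theorem 2.5]. Let the noise and $f$ be as in Assumption 2.4. Let $x$ be deterministic unit vectors such that, for every $\eta>0$,

$$\max_i|x_i|=O(N^{-1/2+\eta}),\qquad\sum_ix_i=O(N^\eta),\qquad\sum_ix_i^3=O(N^{-1+\eta}).$$

Put $\mathcal A(t)_{ij}=N^{-1/2}f(Z_{ij}+t\sqrt Nx_ix_j)$ and $\chi(t)=a_ft+1/(a_ft)$. Then, for fixed $t>1/a_f$,

$$\sqrt N\big(\mu_1(\mathcal A(t))-\chi(t)\big)\Rightarrow\mathcal N\big(0,\ 2-2(a_ft)^{-2}\big).\tag{C.2}$$

In our model, $x=y/\|y\|$ satisfies these conditions almost surely, by Hoeffding's inequality. Moreover $\widetilde M=\mathcal A(\gamma_N)$, where $\gamma_N=\gamma\|y\|^2/N$.

Uniformly for bounded $t$, we have $\|\mathcal A'(t)-a_fxx^T\|=O_P(N^{-1/2})$. Indeed, the matrix $((f'(Z_{ij})-a_f)x_ix_j)$ obeys this bound by the norm estimate for Wigner matrices. The Taylor remainder obeys it in Hilbert–Schmidt norm.

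By (C.2), the convex function $\delta\mapsto\mu_1(\mathcal A(\gamma)+\delta a_fxx^T)$ therefore converges in probability to $\chi(\gamma+\delta)$ for each small $\delta$. Its difference quotients at $\delta=\gamma_N-\gamma\to0$ then converge to $\chi'(\gamma)$. Consequently

$$\mu_1(\widetilde M)=\mu_1(\mathcal A(\gamma))+\chi'(\gamma)(\gamma_N-\gamma)+o_P(N^{-1/2}).$$

The limit (C.2) holds conditionally on $y$, and $\sqrt N(\gamma_N-\gamma)\Rightarrow\mathcal N(0,\lambda\operatorname{Var}(y_1^2))$. The two limits are thus independent. Inverting $\chi$ gives the variance (1.2), which completes part 3.

### C.3 The Lower Bound and Its Attainment

The Hájek–Le Cam minimax theorem [20, Theorem 3.11.5] states that the expansion (2.1), with $I>0$, implies (2.3). This proves part 1.

For part 2 we use Le Cam's construction [21]. Round $\widehat\gamma_f$ to the nearest point $\bar\gamma$ of $N^{-1/2}\mathbb Z$. Let $\widehat\gamma$ be the vertex of the parabola through the log-likelihood values at $\bar\gamma$ and $\bar\gamma\pm N^{-1/2}$. If the parabola is not strictly concave, take $\widehat\gamma=\bar\gamma$.

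By C.2, with probability arbitrarily close to one, the three points lie among boundedly many deterministic points within $O(N^{-1/2})$ of $\gamma$. Applying (2.1) to each of them gives

$$\sqrt N(\widehat\gamma-\gamma)=S_N/I+o_P(1).$$

By Le Cam's third lemma, $\sqrt N(\widehat\gamma-\gamma'_N)\Rightarrow\mathcal N(0,1/I)$ under $P_{\gamma'_N}$ whenever $\gamma'_N-\gamma=O(N^{-1/2})$. This gives equality in (2.3). ∎

## References

[1] A. Lee and J. O. Lee. Fluctuations of the largest eigenvalues of transformed spiked Wigner matrices. arXiv:2502.04720, 2025.

[2] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.* 46, 2018.

[3] T. Lesieur, F. Krzakala and L. Zdeborová. MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel. *Allerton Conference*, 2015.

[4] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

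[5] F. Krzakala, J. Xu and L. Zdeborová. Mutual information in rank-one matrix estimation. *IEEE Information Theory Workshop*, 2016.

[6] M. Lelarge and L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173, 2019.

[7] P. Dharmawansa, I. M. Johnstone and A. Onatski. Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875, 2014.

[8] A. El Alaoui, F. Krzakala and M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48, 2020.

[9] H. W. Chung, J. Lee and J. O. Lee. Asymptotic normality of log likelihood ratio and fundamental limit of the weak detection for spiked Wigner matrices. *Bernoulli* 31, 2025.

[10] H. Choo, Y. Han and J. O. Lee. Universality of the fluctuations of the free energy in generalized Sherrington–Kirkpatrick models and the log likelihood ratio in spiked Wigner models. arXiv:2605.07050, 2026.

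[11] T.-K. Chan and J. O. Lee. Linear spectral statistics for entrywise-transformed spiked Wigner matrices under shifted $L^4$ profile admissibility. arXiv:2608.07820, 2026.

[12] M. Talagrand. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

[13] A. El Alaoui, F. Krzakala and M. I. Jordan. Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model. arXiv:1710.02903, 2017.

[14] A. El Alaoui and F. Krzakala. Estimation in the spiked Wigner model: A short proof of the replica formula. *IEEE International Symposium on Information Theory*, 2018.

[15] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, North-Holland, 1977.

[16] A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64, 2018.

[17] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

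[18] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Trans. Inform. Theory* 57, 2011.

[19] P. Carmona and Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.

[20] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[21] L. Le Cam and G. L. Yang. *Asymptotics in Statistics: Some Basic Concepts*, second edition. Springer, 2000.
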